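# Few-Shot Long-Tailed Learning Is Beyond Every Kernel Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent, von Brecht and Bresson showed that, in a long-tailed model of text, the nearest neighbor rule fails on rare subcategories whichever fixed features it uses. For linear classifiers their evidence was experimental. We bound the classification error of all kernel machines in their model, with no condition on the kernel, the margin or the choice of coefficients. For large vocabularies and small training sets, the best possible accuracy is asymptotically equal to a permuted moment of their optimal kernel. The frequent subcategories add nothing to it, even when they make a feature learner nearly perfect. We also give tasks that a feature learner solves from six sentences, and on which every kernel machine stays at chance until the number of sentences is polynomial in the vocabulary size.

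## 1 Introduction

A learner that meets a rare subcategory only once must rely on what the frequent subcategories have taught it. Laurent, von Brecht and Bresson [1] built a data model to test the claim that this transfer requires learned features. They proved the claim for the nearest neighbor rule. For support vector machines they reported experiments and left the analysis open.

The usual argument against kernel methods does not apply to their model. A kernel classifier is built from the span of the functions $K(\cdot,\mathbf z)$, where $\mathbf z$ runs over the $n$ training inputs. If these inputs are independent of the target, so is the span, and one can argue from its dimension. Here the training sentences jointly reveal the hidden features. A single real number $K(\mathbf x,\mathbf z)$ can encode all of $\mathbf z$, and a linear combination might expose this information through exact cancellations.

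We show that this cannot happen when the training set is small. Our first result concerns the collection of all tasks, as in [1], and identifies the limiting accuracy of the best kernel machine. Our second result concerns fine-grained tasks and allows polynomially many training sentences. Both bound the probability of misclassification, and both hold even if the coefficients are chosen by someone who knows the task.

The results are asymptotic in the vocabulary size, and the gap with feature learning appears for long sentences. They do not cover the numerical parameters of [1]. We show that no bound allowing arbitrary coefficients can.

Section 2 recalls the model and defines kernel machines. Section 3 treats the collection of all tasks, and Section 4 treats larger training sets. Section 5 outlines the argument. The appendix contains the proofs.

**Related work.** The closest work is [1], from which we take the model, the optimal kernel and the permuted moment. Its sequel [2] studies the features that networks learn on such data.

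Sample lower bounds for arbitrary kernels are usually derived from the dimension of the span, for inputs that do not depend on the target [3, 4, 5]. Most of them concern the square loss, and [4] discusses why the classification error is harder to handle. Other results allow target-dependent inputs but restrict the number of features or the size of the weights [6, 7]. Bounds on dimension complexity [8, 9] concern a finite-dimensional embedding chosen in advance. We know of no earlier bound on the classification error of arbitrary kernels and coefficients in a model where the training inputs reveal the target.

Our proof combines two known methods. We replace real vectors by short messages using cuttings [10], in a form close to the halfspace containers of [11] and to semialgebraic regularity [12]. We then show that short messages are uninformative, using hypercontractivity and a hybrid argument as in one-way communication and streaming lower bounds [13, 14].

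## 2 The Data Model

We follow the notation of [1]. The vocabulary $\mathcal V$ has $n_w$ words and the set $\mathcal C=\{1,\dots,n_c\}$ has $n_c\ge2$ concepts. The set $\Phi$ consists of the maps $\varphi:\mathcal V\to\mathcal C$ that give each concept $s_c=n_w/n_c$ words. Sentences belong to $\mathcal X=\mathcal V^L$, sequences of concepts belong to $\mathcal Z=\mathcal C^L$, and $\varphi$ acts on a sentence word by word. We write $\mu$ for the uniform distribution on $\mathcal X$, and $\nu_{\varphi,\mathbf c}$ for the uniform distribution on $\{\mathbf x:\varphi(\mathbf x)=\mathbf c\}$.

A task with $R\ge2$ categories is a tuple
$$\mathcal T=(\varphi;\ \mathbf c_1,\dots,\mathbf c_R;\ \mathbf c'_1,\dots,\mathbf c'_R)\in\Phi\times\mathcal Z^{2R}.$$
For each category $r$, the training set $S$ contains one *unfamiliar* sentence $\mathbf x_{r,1}\sim\nu_{\varphi,\mathbf c'_r}$, followed by $n_{\rm spl}-1\ge1$ *familiar* sentences drawn from $\nu_{\varphi,\mathbf c_r}$. All draws are independent, and the total number of sentences is $n=Rn_{\rm spl}$. A test sentence has a uniformly random label $r$ and is drawn from $\nu_{\varphi,\mathbf c'_r}$.

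A *kernel machine* consists of an arbitrary function $K:\mathcal X\times\mathcal X\to\mathbb R$ and a decoding rule $G:\{-,0,+\}^J\to\{0,1,\dots,R\}$ with $J\le n^2$. Both are fixed before the task is drawn, and the output $0$ always counts as an error. Given $S$, put
$$\kappa(\mathbf x)=\big(1,\ (K(\mathbf x,\mathbf z))_{\mathbf z\in S}\big)\in\mathbb R^{n+1}.$$
Any coefficients $\alpha_1,\dots,\alpha_J\in\mathbb R^{n+1}$ define a classifier
$$h_\alpha(\mathbf x)=G\big(\operatorname{sign}\langle\alpha_1,\kappa(\mathbf x)\rangle,\dots,\operatorname{sign}\langle\alpha_J,\kappa(\mathbf x)\rangle\big).$$
This includes nearest neighbor rules, one-versus-one voting, and selecting the largest of $R$ scores. By the representer theorem, it therefore includes support vector machines, ridge regression and $\ell_2$-regularized logistic regression on any fixed feature map.

Throughout, $n_c$ is fixed and $n_w\to\infty$. The terms $O(\cdot)$ and $o(\cdot)$ are uniform in the machine and in all other parameters.

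## 3 Statement and Discussion of Main Results

We credit a machine with its best coefficients. For a task drawn uniformly from a collection $\mathfrak T$, define
$$\overline{\rm acc}(K,G,\mathfrak T)=\mathbb E_{\mathcal T}\,\mathbb E_S\ \max_\alpha\ \frac1R\sum_{r=1}^R\nu_{\varphi,\mathbf c'_r}(h_\alpha=r).$$
The maximum is inside the expectations, so an upper bound on this quantity applies to every training procedure. We begin with a special case.

**Theorem 1.** *Let $n_c=2$, $R=1000$, $n_{\rm spl}=6$, $n_w=512L$ and $\mathfrak T=\Phi\times\mathcal Z^{2R}$. For all sufficiently large $L$, every kernel machine satisfies*
$$\overline{\rm acc}(K,G,\mathfrak T)<0.4\%.$$

**Interpretation:** The training set in Theorem 1 contains enough information to solve the task, as the following *component learner* shows. It joins two words whenever they occupy the same position in two familiar sentences of one category. Each connected component with more than $s_c/2$ words receives its own symbol, and all remaining words share the symbol $0$. A test sentence is given the label of the training sentence whose symbols agree with its own in the most positions. This learner uses the fact that the unfamiliar sentence is listed first in each category. Kernel machines may use this fact too.

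**Theorem 2.** *Let $\mathfrak T=\Phi\times\mathcal Z^{2R}$, $n_{\rm spl}\ge3$ and $n\le n_w^{1/50}$. If $R(n_{\rm spl}-1)L\ge8n_w$, the component learner has expected accuracy $1-o(1)$.*

These hypotheses hold in Theorem 1.

**Main Theorem:** The optimal kernel of [1] is
$$K^\star(\mathbf x,\mathbf y)=s_c^{-L}\,\mathbb P_\varphi[\varphi(\mathbf x)=\varphi(\mathbf y)],$$
with $\varphi$ uniform in $\Phi$. Each $K^\star(\mathbf x,\cdot)$ is a probability distribution. List its values as $p_0(\mathbf x)\le\dots\le p_{|\mathcal X|-1}(\mathbf x)$. The averaged permuted moment is
$$\overline{\mathcal H}_t=\frac1{|\mathcal X|}\sum_{\mathbf x}\sum_i\Big(\frac i{|\mathcal X|}\Big)^tp_i(\mathbf x).$$
It is proved in [1] that nearest neighbor rules have accuracy at most $\overline{\mathcal H}_{2R-1}+1/R$. The permuted moment also governs the whole class of kernel machines.

**Theorem 3 (Main Theorem).** *Let $\mathfrak T=\Phi\times\mathcal Z^{2R}$, $L\le n_w/(8n_c^6)$ and $n\le(\log n_w)^{1/3}$. Then*
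$$\overline{\mathcal H}_{R-1}\ \le\ \sup_{K,G}\ \overline{\rm acc}(K,G,\mathfrak T)\ \le\ \overline{\mathcal H}_{R-1}+O\Big(\frac1{\log n_w}\Big).\tag{1}$$
*Moreover,*
$$\overline{\mathcal H}_{R-1}\le\frac1R+\sqrt{\frac{n_c^3L}{2Rn_w}}.\tag{2}$$

With the parameters of Theorem 1, the right side of (2) is less than $0.0038$, so that theorem follows.

The left side of (1) is attained by a machine that ignores every familiar sentence. In this regime, the head of the distribution is therefore asymptotically useless to a kernel machine, although it is all that the component learner needs to find the features.

## 4 Polynomially Many Training Sentences

We can allow much larger training sets when the rare subcategories differ in only a few positions. Let $n_c\ge3$ and call the last concept the *background*. Choose $k<L$ with $k\le n_w^{1/10}$. Fix distinct sequences $\mathbf c'_1,\dots,\mathbf c'_R$ whose first $k$ entries are not background and whose other entries all are. The collection $\mathfrak T_{\rm fine}$ consists of all tasks with these unfamiliar sequences, any $\varphi\in\Phi$, and any familiar sequences that avoid the background.

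**Theorem 4.** *Let $n\le n_w^{1/50}$. For every $L>k$ and every kernel machine,*
$$\overline{\rm acc}(K,G,\mathfrak T_{\rm fine})\le\frac1R+O\big(n_w^{-1/250}\big).\tag{3}$$
*If also $n_{\rm spl}\ge3$ and $R(n_{\rm spl}-1)L\ge4n_w\log n_w$, then with probability $1-o(1)$ the component learner classifies every test sentence correctly.*

For example, take $n_c=3$, $R=2$, $k=1$ and $L=\lceil n_w\log n_w\rceil$. Six sentences suffice for the component learner. With $n_w^{1/50}$ sentences, every kernel machine still has accuracy at most $1/2+o(1)$.

Some restriction on $n$ is necessary. In the next statement, take $k=L$ for the collection of all tasks.

**Theorem 5.** *Let $K(\mathbf x,\mathbf y)=\langle\psi(\mathbf x),\psi(\mathbf y)\rangle$, where $\psi(\mathbf x)=\sum_{\ell\le k}(n_c+1)^{-\ell}\mathbf e_{x_\ell}\in\mathbb R^{n_w}$. Suppose that every word (for $\mathfrak T_{\rm fine}$, every non-background word) begins some training sentence. Then the largest-score rule, with suitable coefficients, classifies correctly every test sentence whose unfamiliar sequence belongs to only one category.*

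The hypothesis holds with probability $1-o(1)$ if $R\to\infty$ and $n\ge3n_w\log n_w$. The exponent $1/50$, which we have not optimized, therefore cannot be raised above $1$. At the parameters of [1], namely $L=9$, $n_w=150$, $n_c=5$ and $R=1000$, Theorem 5 gives $\overline{\rm acc}>99.9\%$. It does not say that a standard training procedure finds these coefficients.

We do not know the optimal exponent in Theorem 4, or whether (1) remains true when $n$ is a small power of $n_w$.

## 5 Proof Outline — Order Types and Overlaps

The *order type* of a real matrix is the list of the signs of all its square minors. It determines which sign patterns occur among linear combinations of the columns. For a matrix with rows $\kappa(\mathbf x_1),\dots,\kappa(\mathbf x_d)$, it thus determines every way in which the machine can label these $d$ sentences. We show that the order type cannot distinguish the training sentences from independent uniform ones.

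The sentences indexing the rows also depend on $\varphi$, so we must limit what they reveal. For $\varphi,\varphi'\in\Phi$, define the table $\Delta$ and the *overlap* $\omega$ by
$$\Delta_{cc'}=\frac{n_c^2}{n_w}\big|\varphi^{-1}(c)\cap\varphi'^{-1}(c')\big|-1,\qquad\omega(\varphi,\varphi')=\frac1{n_c^2}\sum_{c,c'}\Delta_{cc'}^2.$$
Let $\varphi$ be uniform, let $\Lambda$ be a random variable with finitely many values, and let $\varphi'$ be a conditionally independent copy of $\varphi$ given $\Lambda$. We call $\Lambda$ *weak* if
$$\mathbb P\big[\omega(\varphi,\varphi')>n_w^{-1/2}\big]\le\exp(-n_w^{2/5}).$$

**Theorem 6.** *Let $\Lambda$ be weak, $m\le3n_w^{0.02}$ and $d\le3n_w^{0.07}$. Divide $\{1,\dots,m\}$ into fixed groups. Give each group a uniform sequence of concepts, independently of the other groups and of $(\varphi,\Lambda)$. Given all of these, draw $\mathbf z_1,\dots,\mathbf z_m$ independently, each from $\nu_{\varphi,\mathbf c}$ with $\mathbf c$ the sequence of its group.*

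*Let $v_1,\dots,v_m:\mathcal X\to\mathbb R^d$ be maps that may depend on $\Lambda$. Consider the joint law of $\Lambda$ and the order type of $[v_1(\mathbf z_1),\dots,v_m(\mathbf z_m)]$. If the $\mathbf z_i$ are replaced by fresh independent samples from $\mu$, this law changes by $O(n_w^{-0.01})$ in total variation.*

Constant maps $v_i$ are allowed, so the matrix may include columns determined by $\Lambda$.

To prove Theorem 6, we let each column announce a small cone that contains it. These messages are short, and they almost always determine the order type.

For Theorem 4, the rows are many test sentences sharing the same background words. Such a sample has a short description and is therefore weak. For Theorem 3, a large test sample would reveal $\varphi$. We instead divide $\mathcal X$ into cells that approximate all the decision regions, and compare measures on these cells using only two test sentences.

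# Appendix

Section A collects estimates involving the overlap. Section B proves Theorem 6. Sections C and D derive the bounds for kernel machines, and Section E proves the positive results. We take $n_w$ sufficiently large and use the following standard facts.

- **(F1)** If $N$ is binomial or hypergeometric with $s$ draws, then $\mathbb Ee^{t(N-\mathbb EN)}\le e^{t^2s/8}$ for all real $t$ [15].
- **(F2)** Give $\mathcal C^L$ the uniform measure. If $g$ is a sum of functions of at most $j$ coordinates each, then $\|g\|_p\le(n_cp)^{j/2}\|g\|_2$ for $p\ge2$ [16, Chapter 10].
- **(F3)** For $n_w\ge5$, every irreducible representation of the symmetric group $S_{n_w}$, other than the trivial and sign representations, has dimension at least $n_w-1$.
- **(F4)** A list of $H$ linear forms on $\mathbb R^m$ takes at most $(2H+1)^m$ sign vectors in $\{-,0,+\}^H$.
- **(F5)** The order type of a matrix $A$ determines the set of sign vectors $\operatorname{sign}(A\alpha)$. Indeed, it identifies a basis among the columns, and the signs of the maximal minors of that basis determine this set [17, Chapter 3].

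## A Properties of the Overlap

The rows and columns of $\Delta$ sum to zero, and $|\Delta_{cc'}|\le n_c-1$. The binomial expansion therefore gives
$$\frac1{n_c^2}\sum_{c,c'}(1+\Delta_{cc'})^j\le1+4n_c^3\,\omega\qquad(j=3,5).\tag{4}$$

**Lemma 1.** *Fix $\varphi$ and let $\varphi'$ be uniform. For $0\le\theta\le n_w/n_c^3$,*
$$\mathbb Ee^{\theta\omega}\le\Big(1-\frac{\theta n_c^3}{2n_w}\Big)^{-1/2}\le\sqrt2.$$

*Proof.* By (F1), $\mathbb Ee^{t\Delta_{cc'}}\le e^{t^2\sigma^2/2}$ with $\sigma^2=n_c^3/(4n_w)$. Take $t=\sqrt{2\theta}\,\gamma$ and average over a standard Gaussian $\gamma$. This gives $\mathbb Ee^{\theta\Delta_{cc'}^2}\le(1-2\theta\sigma^2)^{-1/2}$. Now apply Jensen's inequality to the average defining $\omega$. ∎

**Lemma 2.** *The variable $\Lambda$ is weak in each of the following cases.*

1. *It takes at most $\exp(n_w^{1/4})$ values.*
2. *It consists of three independent samples from $\nu_{\varphi,\mathbf c}$, where $\mathbf c$ is uniform and independent of $\varphi$, and $L\le n_w/(8n_c^6)$.*

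*Proof.* Let $B$ be the event $\omega>n_w^{-1/2}$.

For the first case, fix $\varphi$. By Lemma 1, at most a fraction $\epsilon=\sqrt2e^{-\sqrt{n_w}/n_c^3}$ of the $\varphi'\in\Phi$ give $B$. Conditionally on $\Lambda=\lambda$, this set has probability at most $\epsilon/\mathbb P[\Lambda=\lambda]$. Hence $\mathbb P[B]\le\epsilon\exp(n_w^{1/4})$.

For the second case we use a second moment argument as in [18]. Let $\rho_\varphi$ be the density of $\Lambda$ given $\varphi$, relative to $\mu^{\otimes3}$, and let $\rho=\mathbb E\rho_\varphi$. By (4),
$$\langle\rho_\varphi,\rho_{\varphi'}\rangle=\Big(\frac1{n_c^2}\sum_{c,c'}(1+\Delta_{cc'})^3\Big)^L\le e^{n_w\omega/(2n_c^3)}.$$
The triple $(\varphi,\varphi',\Lambda)$ has density $\rho_\varphi\rho_{\varphi'}/\rho$ relative to the uniform measure, and $\mathbb P[\rho(\Lambda)\le t]\le t$. With the expectation below taken over independent uniform partitions, Lemma 1 gives
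$$\mathbb P[B]\le t+t^{-1}\,\mathbb E\big[\langle\rho_\varphi,\rho_{\varphi'}\rangle\mathbf 1_B\big]\le t+t^{-1}\sqrt2\,e^{-\sqrt{n_w}/(2n_c^3)}.$$
Choose $t=e^{-\sqrt{n_w}/(4n_c^3)}$. ∎

The next lemma will show that short messages are uninformative. It holds for every $L$.

**Lemma 3.** *Let $\Lambda$ be weak, and let $\mathbf c$ be uniform and independent of $(\varphi,\Lambda)$. Let $\mathcal A$ be a family of at most $\exp(n_w^{0.19})$ subsets of $\mathcal X$, determined by $\Lambda$. Then*
$$\mathbb E\max_{A\in\mathcal A}|\nu_{\varphi,\mathbf c}(A)-\mu(A)|=O(n_w^{-0.03}).$$

*Proof.* Let $p$ be the least even integer with $p\ge n_w^{0.19}$, and put $\eta=2n_w^{-1/2}$. Since $\omega\le n_c^2$ and $p^2\log n_w=o(n_w^{2/5})$, weakness implies $\mathbb E\omega^t\le\eta^t$ for $1\le t\le p^2$.

On $L^2(\mathcal V)$, let $\Pi_\varphi$ average within concepts and let $\Pi_0$ average over all words. Then $Q_\varphi=\Pi_\varphi-\Pi_0$ is an orthogonal projection, and $\operatorname{tr}(Q_\varphi Q_{\varphi'})=\omega(\varphi,\varphi')$. Let $a_t$ be the operator norm of $\mathbb E[Q_\varphi^{\otimes t}\mid\Lambda]$. The squared Hilbert–Schmidt norm of this operator is $\mathbb E[\omega^t\mid\Lambda]$, so
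$$\mathbb Ea_t\le\eta^{t/2}\qquad(1\le t\le p^2).\tag{5}$$
Also, $a_t$ is nonincreasing in $t$, because $0\preceq Q_\varphi\preceq I$.

Number the members of $\mathcal A$, and let $A$ be the member with a given number. Write the orthogonal decomposition $\mathbf 1_A=\sum_Tf_T$, where $f_T$ depends on the positions in $T$ and has mean zero in each of them. Then $\sum_T\|f_T\|_2^2\le1$.

The function $g(\mathbf c)=\nu_{\varphi,\mathbf c}(A)$ satisfies $g\circ\varphi=\Pi_\varphi^{\otimes L}\mathbf 1_A$. Its mean is $\mu(A)$, and its part $g_j$ of degree $j$ has squared $L^2$ norm
$$W_j=\sum_{|T|=j}\langle f_T,Q_\varphi^{\otimes j}f_T\rangle.$$
Expanding the power as a sum over tensor products gives $\mathbb E[W_j^{p/2}\mid\Lambda]\le a_{jp/2}$. By (F2) and (5), for $1\le j\le p$,
$$\big(\mathbb E|g_j(\mathbf c)|^p\big)^{1/p}\le\big(\sqrt{n_cp}\;\eta^{1/4}\big)^j.$$
The base is $O(n_w^{-0.03})$, so $\sum_{1\le j\le p}g_j(\mathbf c)$ has $L^p$ norm $O(n_w^{-0.03})$. Taking a maximum over at most $e^p$ sets increases this bound by a factor of at most $e$.

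The remainder $\sum_{j>p}g_j(\mathbf c)$ has second moment $\sum_{j>p}\mathbb EW_j\le\mathbb Ea_p\le\eta^{p/2}$. The expected maximum of its absolute value over $\mathcal A$ is thus at most $e^{p/2}\eta^{p/4}$, which is negligible. ∎

Now let $\mathbf y\sim\mu$ be independent of $\varphi$. The mean of $\nu_{\varphi,\varphi(\mathbf y)}$ over $\varphi$ is $\pi_{\mathbf y}=K^\star(\mathbf y,\cdot)$. We identify these measures with their densities in $L^2(\mu)$ and set
$$M_{\mathbf y}=\mathbb E_\varphi\big[\nu_{\varphi,\varphi(\mathbf y)}\otimes\nu_{\varphi,\varphi(\mathbf y)}\big],\qquad C_{\mathbf y}=M_{\mathbf y}-\pi_{\mathbf y}\otimes\pi_{\mathbf y}.$$
The operator $C_{\mathbf y}$ is a covariance. For every fixed set $A$,
$$\mathbb E_\varphi\big(\nu_{\varphi,\varphi(\mathbf y)}(A)-\pi_{\mathbf y}(A)\big)^2\le\|C_{\mathbf y}\|\,\mu(A).\tag{6}$$

**Lemma 4.** *If $L\le n_w/(8n_c^6)$, then $\mathbb E\|C_{\mathbf y}\|=O(n_w^{-1/20})$.*

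*Proof.* For a word $a$, write $\Delta(a)=\Delta_{\varphi(a)\varphi'(a)}$. Then
$$\langle\nu_{\varphi,\varphi(\mathbf y)},\nu_{\varphi',\varphi'(\mathbf y)}\rangle=\prod_\ell(1+\Delta(y_\ell)),$$
and $\mathbb E_a\Delta(a)=\omega$ for a uniform word $a$. For independent uniform partitions we therefore have
$$\tau:=\mathbb E(1+\omega)^L=\mathbb E\|\pi_{\mathbf y}\|_2^2.\tag{7}$$

Take independent uniform $\varphi_1,\dots,\varphi_4$. Let $\Delta_i$ and $\omega_i$ belong to the pair $(\varphi_i,\varphi_{i+1})$, with indices modulo four. Then
$$\mathbb E\operatorname{tr}M_{\mathbf y}^4=\mathbb EU^L,\qquad U=\mathbb E_a\prod_{i=1}^4(1+\Delta_i(a)).$$
Expand the trace of $(\pi_{\mathbf y}\otimes\pi_{\mathbf y}+C_{\mathbf y})^4$. Each mixed term is a product of nonnegative numbers $\langle\pi_{\mathbf y},C_{\mathbf y}^j\pi_{\mathbf y}\rangle$. Dropping these terms and applying Jensen's inequality to (7) gives
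$$\mathbb E\|C_{\mathbf y}\|^4\le\mathbb EU^L-\tau^4.\tag{8}$$

We compare $U^L$ with $Y=\prod_i(1+\omega_i)^L$. Since $\mathbb E_a(1+\Delta(a))^4=n_c^{-2}\sum_{c,c'}(1+\Delta_{cc'})^5$, Hölder's inequality and (4) give $U\le\exp(n_c^3\sum_i\omega_i)$. By Hölder's inequality and Lemma 1, both $\mathbb EU^{2L}$ and $\mathbb EY$ are at most $\sqrt2$.

Put $\epsilon=n_w^{-2/5}$. Apply (F1) to the four partitions in turn. Except with probability $\exp(-\Omega(n_w^{1/5}))$, every cell of their common refinement contains a fraction $n_c^{-4}+O(\epsilon)$ of the words.

On this event all entries of the $\Delta_i$ are $O(\epsilon)$. For $i\ne j$, the product $\Delta_i\Delta_j$ has mean zero when the cells are weighted equally, because rows and columns sum to zero. Hence $\mathbb E_a\Delta_i(a)\Delta_j(a)=O(\epsilon^3)$, and
$$U=1+\sum_i\omega_i+O(\epsilon^3)=\prod_i(1+\omega_i)+O(\epsilon^3).$$
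We have $L\epsilon^3\le n_w^{-1/5}$. Using Cauchy–Schwarz on the exceptional event, we obtain
$$\mathbb EU^L\le\mathbb EY+O(n_w^{-1/5}).\tag{9}$$

Finally, $\mathbb EY=\operatorname{tr}\mathsf A^4$, where $\mathsf A$ is the self-adjoint operator on $L^2(\Phi)$ with kernel $(1+\omega)^L$. We bound its eigenvalues through their multiplicities, as in [19]. The constants have eigenvalue $\tau$, and $\mathsf A$ commutes with permutations of the vocabulary.

The orthogonal complement of the constants contains no trivial representation, since the action on $\Phi$ is transitive. It contains no sign representation, since every $\varphi$ is fixed by a transposition. By (F3), each eigenvalue on this complement has multiplicity at least $n_w-1$. As $\operatorname{tr}\mathsf A^2=\mathbb E(1+\omega)^{2L}\le\sqrt2$, it follows that
$$\mathbb EY\le\tau^4+\frac2{n_w-1}.$$
Together with (8) and (9), this proves the lemma. ∎

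## B Order Types and Short Messages

A *frame* is a nonempty set of at most $d$ vectors in $\mathbb R^d$. It *carries* $v$ if $v$ is a linear combination of its members with all coefficients strictly positive. In particular, $\{0\}$ carries $0$. A linear form *crosses* a frame if it takes both a positive and a negative value on it. If it does not cross the frame, its signs on the frame determine its sign at every vector carried.

The next lemma is a version for cones of the construction in [10, 11].

**Lemma 5.** *Let $0<\delta\le1/2$ and $N=\lceil(10d/\delta)^3\rceil$. Draw $N$ independent linear forms on $\mathbb R^d$ from a finitely supported distribution $\mathcal D$, and add the $d$ coordinate forms. Call a unit vector a ray if $d-1$ linearly independent forms from this list vanish on it.*

*There are at most $(N+d)^{d^2}$ frames of rays. With probability at least $1-\delta$, every nonzero vector is carried by a frame of rays that a form drawn from $\mathcal D$ crosses with probability at most $\delta$.*

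*Proof.* A ray is specified by $d-1$ indices and a sign. A frame of rays thus has one of at most $(2(N+d)^{d-1})^d\le(N+d)^{d^2}$ specifications.

Given $v\ne0$, consider the cone of vectors at which each listed form is zero or has the same sign as at $v$. This polyhedral cone contains no line, because the list includes the coordinate forms. It is therefore generated by rays. By Carathéodory's theorem, at most $d$ of these rays form a frame carrying $v$. No listed form crosses this frame.

A fixed specification involves at most $d^2$ of the sampled forms, and the other sampled forms are independent of its frame. The probability that this frame has crossing probability above $\delta$, yet is crossed by no sampled form, is at most $(1-\delta)^{N-d^2}$. Our choice of $N$ gives $(N+d)^{d^2}(1-\delta)^{N-d^2}\le\delta$. ∎

**Proof of Theorem 6.** Put $\delta=n_w^{-2m}$. We regard each minor $D$ as a function of all $m$ columns. There are at most $(d+m)^m$ minors.

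*The messages.* Fix $\Lambda$. We assign frames $\Gamma_1,\dots,\Gamma_m$ to the columns in order. Given the first $i-1$ frames, choose independently:

- a uniform minor $D$ among those involving column $i$;
- a uniform $w_j\in\Gamma_j$ for each $j<i$;
- a sentence $\tilde{\mathbf z}_j\sim\mu$ for each $j>i$.

These choices define a random linear form
$$w\mapsto D\big(w_1,\dots,w_{i-1},w,v_{i+1}(\tilde{\mathbf z}_{i+1}),\dots,v_m(\tilde{\mathbf z}_m)\big).\tag{10}$$
By Lemma 5, we can fix a list of $\exp(O(d^2m\log n_w))$ frames, including $\{0\}$, such that every vector is carried by one of them and each is crossed by (10) with probability at most $\delta$. The list depends only on $\Lambda$ and the earlier frames. Let $\Gamma_i$ be its first member that carries column $i$.

For each $\Lambda$, the number of possible transcripts $(\Gamma_1,\dots,\Gamma_m)$ is at most
$$\exp(O(d^2m^2\log n_w))\le\exp(n_w^{0.19}).$$

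*The messages usually determine the order type.* Call a transcript *decisive* if no minor takes both a positive and a negative value on $\Gamma_1\times\dots\times\Gamma_m$. By multilinearity, a decisive transcript determines the sign of every minor of the actual matrix.

Suppose the sentences are independent and uniform. The later sentences are then independent of $\Gamma_1,\dots,\Gamma_i$, so they can serve as the $\tilde{\mathbf z}_j$ in (10). A union bound shows that, except with probability
$$m(d+m)^md^m\delta\le1/n_w,$$
no $\Gamma_i$ is crossed by any of the resulting forms, for any $D$ and any $w_1,\dots,w_{i-1}$.

On this event the transcript is decisive. To see this, suppose $D\ge0$ on the actual columns. A form that is nonnegative at a carried vector, and does not cross the frame, is nonnegative on the whole frame. We may therefore replace columns $1,2,\dots,m$ in turn by arbitrary members of their frames while keeping $D\ge0$. The case $D\le0$ is the same.

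*The law of the messages barely changes.* For $0\le i\le m$, consider the transcript obtained from $\mathbf z_1,\dots,\mathbf z_i$ followed by uniform sentences. In the experiments $i-1$ and $i$, the pair $(\Lambda,W)$ with $W=(\Gamma_1,\dots,\Gamma_{i-1})$ has the same law. The rest of the transcript is produced by the same random procedure from $\Lambda$, $W$ and the $i$th sentence.

The total variation distance between these two experiments is thus at most
$$\mathbb P[\mathbf z_i\in A_{\Lambda,W}]-\mathbb E\mu(A_{\Lambda,W})$$
for suitable sets $A_{\Lambda,W}\subset\mathcal X$. Given $\varphi$, $\Lambda$, the sequences of concepts and the earlier sentences, $\mathbf z_i$ has law $\nu_{\varphi,\mathbf c}$, where $\mathbf c$ is the sequence of its group. The last display therefore equals
$$\mathbb E\big[\nu_{\varphi,\mathbf c}(A_{\Lambda,W})-\mu(A_{\Lambda,W})\big],$$
which is $O(n_w^{-0.03})$ by Lemma 3.

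Summing over $i$, we can couple the two matrices so that $\Lambda$ and the transcript agree with probability $1-O(n_w^{-0.01})$. When they agree and the transcript is decisive, the order types agree. ∎

## C Kernel Machines and the Permuted Moment

We prove Theorem 3. Fix a machine and a category $r$. The sentence $\mathbf y=\mathbf x_{r,1}$ is uniform and independent of $\varphi$. The test distribution of this category is $\nu=\nu_{\varphi,\varphi(\mathbf y)}$. Write $\pi=\pi_{\mathbf y}$. The main step is the estimate
$$\mathbb E\max_\alpha\big[\nu(h_\alpha=r)-\pi(h_\alpha=r)\big]\le O(1/\log n_w).\tag{11}$$

### C.1 Dividing the Data Space into Cells

Put $m=n+1$ and $\delta=1/(n^2\log n_w)$. Draw $N=\lceil(10m/\delta)^3\rceil$ sentences $\mathbf u_j$ from $\pi$, independently of each other and of everything else given $\mathbf y$. Apply Lemma 5 in $\mathbb R^m$ to the forms $\langle\cdot,\kappa(\mathbf u_j)\rangle$.

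Write $\mathbf x\equiv\mathbf x'$ if $\langle w,\kappa(\mathbf x)\rangle$ and $\langle w,\kappa(\mathbf x')\rangle$ have the same sign for every ray $w$. We call the equivalence classes *cells*. By (F4), their number is at most
$$(N+m)^{O(m^2)}=\exp\big(O((\log n_w)^{2/3}\log\log n_w)\big)=n_w^{o(1)}.$$

Up to a nonzero factor independent of $\mathbf x$, the number $\langle w,\kappa(\mathbf x)\rangle$ is the determinant formed by $\kappa(\mathbf x)$ and the $m-1$ forms defining $w$. Expand it along the coordinate forms. Up to sign, it becomes a minor of the matrix with rows $\kappa(\mathbf u_1),\dots,\kappa(\mathbf u_N),\kappa(\mathbf x)$. For $m-1$ dependent forms, the determinant vanishes identically. Consequently, whether $\mathbf x\equiv\mathbf x'$ holds is determined by the order type of any matrix containing these rows and $\kappa(\mathbf x')$.

### C.2 Comparing the Measures of the Cells

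Let $\Xi=\sum_P(\nu(P)-\pi(P))^2$, where $P$ runs over the cells. Draw fresh sentences $\mathbf x,\mathbf x'\sim\nu$ and $\bar{\mathbf x},\bar{\mathbf x}'\sim\pi$. Then
$$\mathbb E\,\Xi=\mathbb P[\mathbf x\equiv\mathbf x']-2\,\mathbb P[\mathbf x\equiv\bar{\mathbf x}]+\mathbb P[\bar{\mathbf x}\equiv\bar{\mathbf x}'].\tag{12}$$

Let $\Lambda$ consist of these four sentences, $\mathbf y$, and the $\mathbf u_j$. The conditional law of $\varphi$ given $\Lambda$ depends only on $(\mathbf y,\mathbf x,\mathbf x')$, so $\Lambda$ is weak by Lemma 2. The other $n-1$ training sentences come from uniform sequences of concepts that are independent of $(\varphi,\Lambda)$.

Theorem 6 therefore applies to the matrix whose $N+4$ rows are the values of $\kappa$ at the $\mathbf u_j$ and at the four fresh sentences. Replacing the other $n-1$ training sentences by uniform ones changes (12) by $O(n_w^{-0.01})$. After this replacement, the cells are independent of $\varphi$ given $\mathbf y$. Summing (6) over the cells and using Lemma 4 gives
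$$\mathbb E\,\Xi\le\mathbb E\|C_{\mathbf y}\|+O(n_w^{-0.01})=O(n_w^{-0.01}).$$
By Cauchy–Schwarz,
$$\mathbb E\sum_P|\nu(P)-\pi(P)|\le n_w^{-0.005+o(1)}.\tag{13}$$

Suppose that the conclusion of Lemma 5 holds, and let $\alpha$ be arbitrary. Choose a frame carrying each $\alpha_j$ as in that lemma, using $\{0\}$ if $\alpha_j=0$. Let $B$ be the set of $\mathbf x$ for which $\langle\cdot,\kappa(\mathbf x)\rangle$ crosses one of these frames.

The set $B$ is a union of cells, and $\pi(B)\le J\delta$. The classifier $h_\alpha$ is constant on each cell outside $B$. Hence $\{h_\alpha=r\}\cup B$ is a union of cells, and
$$\nu(h_\alpha=r)\le\pi(h_\alpha=r)+J\delta+\sum_P|\nu(P)-\pi(P)|.$$
This holds for all $\alpha$ at once, with probability at least $1-\delta$. Since $J\delta\le1/\log n_w$, inequality (13) gives (11).

### C.3 Conclusion of Proof

The sentences $\mathbf y_r=\mathbf x_{r,1}$ are independent and uniform, and the sets $\{h_\alpha=r\}$ are disjoint. Averaging (11) over $r$ gives
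$$\overline{\rm acc}\le\beta+O(1/\log n_w),\qquad\beta=\frac1R\sum_{\mathbf x}\mathbb E\max_rK^\star(\mathbf x,\mathbf y_r).$$
For each $\mathbf x$,
$$\mathbb E\max_rK^\star(\mathbf x,\mathbf y_r)=\sum_ip_i(\mathbf x)\Big[\Big(\frac{i+1}{|\mathcal X|}\Big)^R-\Big(\frac i{|\mathcal X|}\Big)^R\Big].$$
The mean value theorem gives $\overline{\mathcal H}_{R-1}\le\beta\le\overline{\mathcal H}_{R-1}+R/|\mathcal X|$. This proves the upper bound in (1).

For the lower bound we use [1, Appendix B.1]. Suppose that $t+1$ sentences come from independent uniform sequences of concepts, and that a test sentence comes from the first sequence. It is shown there that a perturbation of $K^\star$ ranks the first sentence strictly highest with probability exactly $\overline{\mathcal H}_t$. Take $t=R-1$ and apply this rule to $\mathbf y_1,\dots,\mathbf y_R$. The result is a kernel machine with accuracy $\overline{\mathcal H}_{R-1}$.

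It remains to prove (2). Let $\mathbf x\sim\mu$ be independent of the $\mathbf y_r$, and put $q_r=|\mathcal X|K^\star(\mathbf x,\mathbf y_r)$. By (7), each $q_r$ has mean $1$ and variance $\tau-1$. Thus
$$\beta=\frac1R\,\mathbb E\max_rq_r\le\frac{1+\sqrt{R(\tau-1)}}R.$$
Lemma 1 with $\theta=L$ gives $\tau-1\le n_c^3L/(2n_w)$, and (2) follows. ∎

## D Fine-Grained Tasks

We prove (3). Put $d=\lfloor n_w^{0.07}\rfloor$ and $m=n+1$. Draw one uniform string $\mathbf b$ of $L-k$ background words. Then draw labeled test sentences $(\mathbf x_j,r_j)$ for $j\le d$, with independent labels and prefixes of length $k$, all ending in $\mathbf b$. Given the task and $S$, each of them has the test distribution. Hence
$$\overline{\rm acc}\le\mathbb E\hat A,\qquad\hat A=\max_\alpha\frac1d\sum_{j=1}^d\mathbf 1[h_\alpha(\mathbf x_j)=r_j].$$
By (F5), $\hat A$ is a function of the labels and of the order type of the matrix with rows $\kappa(\mathbf x_j)$.

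Condition on the set of background words, on $\mathbf b$, and on the suffixes of the unfamiliar training sentences. The restriction of $\varphi$ to the remaining $n_w'\ge2n_w/3$ words is then a uniform equipartition into $n_c-1\ge2$ concepts.

Let $\Lambda$ consist of the labels $r_j$ and the prefixes of the $d$ test sentences and $R$ unfamiliar training sentences. It takes at most
$$R^dn_w^{k(d+R)}\le\exp\big((n_w')^{1/4}\big)$$
values, so it is weak by Lemma 2. Apply Theorem 6 on the reduced vocabulary. Replacing all familiar sentences by uniform ones changes $\mathbb E\hat A$ by $O(n_w^{-0.01})$.

Given the labels, the $k(d+R)$ words in the prefixes are distinct except with probability at most $k^2(d+R)^2/s_c=O(n_w^{-1/2})$. When they are distinct, they form a uniformly random tuple of distinct words, by the symmetry of $\varphi$. At a further cost of $O(n_w^{-1/2})$, we may therefore take the labels to be independent, uniform, and independent of the matrix.

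For a fixed matrix, (F4) shows that the machine can produce at most $(2d+1)^{mJ}$ labelings of the test sentences. Each labeling has expected empirical accuracy at most $1/R$. By (F1) and the usual bound for a maximum of sub-Gaussian variables, the expectation of $\hat A$ is now at most
$$\frac1R+\sqrt{\frac{mJ\log(2d+1)}{2d}}.$$
Since $mJ\le2n_w^{0.06}$, this proves (3). ∎

## E The Positive Results

### E.1 The Component Learner

Put $t=n_{\rm spl}-1\ge2$. The hypotheses of Theorem 2, and those of the second part of Theorem 4, imply $L\ge n_w^{0.98}$. With probability $1-o(1)$, each concept allowed in the familiar sequences occurs at least $0.99RL/n_c$ times in them. Condition on such sequences.

Edges join only words of the same concept. Let $A$ contain a fraction $\gamma$ of the words of one allowed concept. At each occurrence of this concept, the $t$ sampled words all lie in $A$, or all outside it, with probability
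$$\gamma^t+(1-\gamma)^t\le\big(\gamma^2+(1-\gamma)^2\big)^{t/2}\le e^{-\gamma(1-\gamma)t}.$$
It follows that
$$\mathbb P[\text{no edge leaves }A]\le\exp\big(-0.99\,\gamma(1-\gamma)\,tRL/n_c\big).\tag{14}$$

**Proof of Theorem 2.** If a concept has no component with at least $0.9s_c$ words, some union of its components has $0.1\le\gamma\le0.9$. By (14), this has probability at most $2^{s_c}e^{-0.71s_c}=o(1)$. So we may assume that each concept has its own symbol, carried by at least $90\%$ of its words.

Given $\varphi$, the test sentence and its unfamiliar training sentence are independent of the graph. Their symbols agree independently at each position with probability at least $0.81$. With probability $1-o(1)$, they agree in at least $0.8L$ positions.

A sentence of another category can agree with the test sentence only where their concepts agree or where the test symbol is $0$. With probability $1-o(1)$, there are at most $0.55L$ positions of the first kind for every such sentence, and at most $0.15L$ positions of the second kind. The nearest neighbor then has the correct label. ∎

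**Proof of the second part of Theorem 4.** For $|A|=j\le s_c/2$, the bound (14) is at most $n_w^{-1.98j}$. There are at most $n_w^j$ such sets. With probability $1-o(1)$, every non-background concept is therefore connected. Background words are isolated and receive the symbol $0$. The symbols then coincide with the concepts, up to renaming. The only training sentence that agrees with a test sentence in every position is the unfamiliar sentence of its category. ∎

### E.2 Large Training Sets

**Proof of Theorem 5.** For each word $a$ in the hypothesis, select a training sentence $\mathbf z_a$ beginning with $a$. The vector $(n_c+1)\psi(\mathbf z_a)$ is supported on these words and differs from $\mathbf e_a$ by at most $1/2$ in $\ell_1$ norm. These vectors therefore form a basis for the vectors supported on these words.

On test sentences, the span of the functions $K(\cdot,\mathbf z_a)$ thus contains
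$$F(\mathbf x)=\sum_{\ell\le k}(n_c+1)^{-\ell}\varphi(x_\ell).$$
This function takes a single value $F_r$ on the test sentences of category $r$. Distinct unfamiliar sequences give distinct values, by uniqueness of finite expansions in base $n_c+1$. The scores
$$2F_rF(\mathbf x)-F_r^2=F(\mathbf x)^2-(F(\mathbf x)-F_r)^2$$
are affine in $F(\mathbf x)$ and select the correct category. ∎

We finish by checking the two consequences stated after Theorem 5. If $R\to\infty$, then with probability $1-o(1)$ each allowed concept begins at least $0.99R/n_c$ familiar sequences. When $n\ge3n_w\log n_w$, a given allowed word then begins no familiar sentence with probability at most $e^{-0.99(n-R)/n_w}\le n_w^{-1.4}$. A union bound gives the hypothesis of the theorem.

At the parameters of [1], the training set contains $2000$ independent uniform sentences. The error probability is therefore at most
$$150\,(1-1/150)^{2000}+999/5^9<10^{-3}.$$
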